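# Irreversible vaccination in meta-population models: the optimal factor is three when reciprocal contacts grow

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest way to keep the effective reproduction number ($\mathscr R_v$) at or below one depends on how sub-populations mix. Mixing changes, however, and doses cannot be taken back. We consider a planner who learns of each change only when it occurs, and who must maintain $\mathscr R_v\le1$ by adding doses of a fully effective vaccine. Suppose that contacts are reciprocal and that no pairwise transmission rate ever decreases. We give a rule that never uses more than three times the doses needed with full knowledge of the future. This holds for any number $n$ of sub-populations and requires no convexity of $\mathscr R_v$. No deterministic rule attains a smaller constant for all $n$. Using a theorem of Tang and Zhang on online vertex cover, we show that no randomized rule does either. It follows that, for fixed reciprocal mixing, a single rollout reaches every target value of $\mathscr R_v$ with at most three times the optimal number of doses. For that problem no constant below two is possible. Neither growth nor reciprocity can be dropped from the main theorem. The best worst-case factor for deterministic rules is $(1+o(1))\ln n$ if reciprocal contacts may also decrease, and it is $n$ without reciprocity.

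**Keywords** Meta-population model; Reproduction number; Vaccination strategy; Reciprocal mixing; Online optimization

## 1 Introduction

Meta-population models are used to decide which groups to vaccinate when doses are scarce. A standard approach is to minimize $\mathscr R_v$ for a given supply, or to minimize the supply that achieves $\mathscr R_v\le1$ (Cairns 1989; Hill and Longini 2003). Poghotanyan et al. (2018) solved these problems for two sub-populations whose mixing matrix is positive and has positive determinant. For $n>2$, they proved convexity of $\mathscr R_v$ and bounded the optimal values, assuming that the inverse of the mixing matrix has nonpositive off-diagonal entries. Their aim was to determine when the allocations identified by the gradient of $\mathscr R_v$ (Feng et al. 2015) are feasible.

Such allocations are optimal for one mixing matrix and one supply. A vaccination program knows neither in advance. Schools reopen, travel resumes, and further doses are delivered. The new optimum may then require lower coverage in a group that has already been vaccinated. Even with fixed mixing, optimal allocations need not be nested. This issue was discussed by Cairns (1989), and Delmas et al. (2021a) gave examples of both nested and non-nested optima. The objective of this paper is to determine how many additional doses irreversibility can cost.

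Existing general methods give partial answers. For a fixed, known matrix, combining exact optima for supplies that double at each step loses a factor of four (see Chrobak et al. 2008 for this technique). Exact optima are hard to find, because stopping all transmission amounts to finding a maximum independent set (Delmas et al. 2021b). For a known contact network, Saha et al. (2015) obtained a factor $O(\log n)$ while allowing the threshold to be exceeded slightly. Logarithmic factors are also known for linear and semidefinite covering constraints that arrive over time (Buchbinder and Naor 2009; Elad et al. 2016). Those constraints are convex, whereas the set $\{\mathscr R_v\le1\}$ generally is not.

We show that the answer is exactly three when reciprocal contacts grow. The only structure that we retain from Poghotanyan et al. (2018) is the balance of contacts between groups. To our knowledge, no bound independent of $n$ was previously known for changing contacts. Our rule adapts the maximal edge packings used for vertex cover by Bar-Yehuda and Even (1981). The new ingredient is that the capacity of each edge depends on the packing itself, in such a way that maximality forces $\mathscr R_v\le1$.

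Section 2 formulates the problems. Section 3 presents the results for growing reciprocal contacts. Section 4 treats fixed contacts, including a guarantee for the gradient method, and then removes each hypothesis in turn. Section 5 discusses the results. The remaining proofs are in the Appendix.

## 2 Description of the problem

Consider $n$ sub-populations of sizes $N_i>0$, with $N=\sum_iN_i$. On the time scale of a campaign we omit births and deaths and use the SIR model

$$
\dot S_i=-\lambda_iS_i,\qquad \dot I_i=\lambda_iS_i-\gamma I_i,\qquad \lambda_i=\beta a_i\sum_{j}c_{ij}\frac{I_j}{N_j}. \tag{2.1}
$$

Here $\gamma$ is the recovery rate, $\beta$ is the probability of transmission per contact, $a_i\ge0$ is the contact rate in group $i$, and $c_{ij}$ is the share of those contacts made with group $j$. Contacts are *reciprocal* if they satisfy the balance condition of Busenberg and Castillo-Chavez (1991),

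$$
a_iN_ic_{ij}=a_jN_jc_{ji}. \tag{2.2}
$$

Let $p\in[0,1]^n$ be the vector of coverages, and write $q_i=1-p_i$ and $Q=\operatorname{diag}(q)$. The next generation matrix has entries $q_i\rho a_ic_{ij}$, where $\rho=\beta/\gamma$. After a diagonal similarity, its spectral radius is

$$
\mathscr R_v(p;A)=r(QA)=r(Q^{1/2}AQ^{1/2}),\qquad A_{ij}=\frac{\rho\,a_iN_ic_{ij}}{\sqrt{N_iN_j}}. \tag{2.3}
$$

We call $A$ the *transmission matrix*. Every nonnegative matrix arises in this way, and (2.2) says that $A$ is symmetric. Group-dependent susceptibility and infectiousness replace $A_{ij}$ by $f_iA_{ij}f_j$ for suitable $f_i>0$, which preserves symmetry.

The allocation $p$ uses $D(p)=\sum_iN_ip_i$ doses. It is *safe* for $A$ if $\mathscr R_v(p;A)\le1$. Define

$$
\begin{aligned}
\eta_*(A_1,\dots,A_t)&=\min\{D(p):p\text{ is safe for each of }A_1,\dots,A_t\},\\
\mathscr R_{v\{min\}}(\eta)&=\min\{\mathscr R_v(p;A):D(p)\le\eta\}.
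\end{aligned}
$$

We study two problems.

**(I) Unknown future contacts.** Matrices $A_1,A_2,\dots$ are revealed one at a time. Starting from $p^0=0$, a *rule* uses $A_1,\dots,A_t$ and the sizes $N_i$ to choose $p^t\ge p^{t-1}$ that is safe for $A_t$. The rule has *ratio* $c$ on a class of sequences if

$$
D(p^t)\le c\,\eta_*(A_1,\dots,A_t)
$$

for every sequence in the class and every $t$. Find the smallest ratio.

**(II) Unknown future supply.** The matrix $A$ is fixed and known. A *rollout* is a nondecreasing path $p(\eta)$, $0\le\eta\le N$, with $D(p(\eta))=\eta$. It has *ratio* $c\ge1$ if

$$
\mathscr R_v(p(\eta);A)\le\mathscr R_{v\{min\}}(\eta/c)\quad\text{for all }\eta\in[0,N].
$$

Find a rollout with a small ratio.

Rules are deterministic unless stated otherwise. A randomized rule must always be safe. Its ratio is defined using the expectation of $D(p^t)$ on sequences fixed in advance.

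### 2.1 Notation

- Inequalities between vectors or matrices are entrywise. $J$ is the $n\times n$ matrix of ones.
- Contacts *grow* if $A_1\le A_2\le\cdots$. In this case $\eta_*(A_1,\dots,A_t)=\eta_*(A_t)$.
- For a comparison allocation $p^*$, we write $q_i^*=1-p_i^*$ and $Q^*=\operatorname{diag}(q^*)$.
- We use standard Perron–Frobenius facts. For $B\ge0$, $r(B)$ is continuous and nondecreasing in $B$, and it is an eigenvalue with a nonnegative eigenvector. If $Bx\le cx$ for a positive vector $x$, then $r(B)\le c$.

## 3 Results for growing reciprocal contacts

### 3.1 Statements of the main results

The rule keeps a record of past transmission in a symmetric nonnegative matrix $y$. Define

$$
\ell_i=\sum_jy_{ij},\qquad m_i=\min\{\ell_i,N_i\},\qquad e_i=\ell_i-m_i .
$$

We call $\ell_i$ the *load* of group $i$ and $e_i$ its *excess*. For symmetric $A\ge0$, let $Y(A)$ be the set of symmetric $y\ge0$ such that

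$$
\ell_i\le2N_i,\qquad y_{ij}\le A_{ij}\sqrt{m_im_j}\qquad\text{for all }i,j. \tag{3.1}
$$

This set is compact, contains $0$, and increases with $A$. It is convex because $\sqrt{m_im_j}$ is concave in $y$. Each $y\in Y(A)$ determines *coverage ceilings*

$$
\bar p_i(y)=e_i/N_i\in[0,1]. \tag{3.2}
$$

**The load rule.** Set $y^0=0$. At stage $t$:

1. Choose $y^t$ to maximize $\sum_{i,j}y_{ij}$ subject to $y\in Y(A_t)$ and $y\ge y^{t-1}$.
2. Choose any $p^t$ that is safe for $A_t$ and satisfies $p^{t-1}\le p^t\le\bar p(y^t)$.

**Theorem 3.1** (Upper bound) *Let $A_1\le A_2\le\cdots$ be symmetric nonnegative matrices. Both steps of the load rule can always be carried out, and $p^t=\bar p(y^t)$ is a valid choice. For every $p^*$ that is safe for $A_t$,*

$$
D(p^t)\le\sum_iN_i\,\varphi(p_i^*),\qquad
\varphi(x)=\begin{cases}x/(1-x),&0\le x\le\frac12,\\ 4x-1,&\frac12\le x\le1.\end{cases} \tag{3.3}
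$$

*In particular, $D(p^t)\le3\,\eta_*(A_t)$ for every $t$.*

**Theorem 3.2** (Optimality of the constant) *Consider growing reciprocal contacts among $n$ groups of equal size.*

**(a)** *For $n\ge2$, no deterministic rule has ratio below $3-2/n$, even on sequences of three matrices.*

**(b)** *For every $c<3$, there is an $n$ for which no randomized rule has ratio $c$.*

**Remarks**

(i) Step 1 is a convex program in $O(n^2)$ variables, whether or not $\mathscr R_v$ is convex.

(ii) Step 2 leaves the order of vaccination free. One may follow the gradient of $\mathscr R_v$, or any other priority, within the ceilings and stop as soon as $\mathscr R_v\le1$. For $n=1$ and $\mathscr R_0=A_{11}>1$, the ceiling is $\min\{1,\mathscr R_0-1\}$, and stopping early gives the usual coverage $1-1/\mathscr R_0$.

(iii) If some optimal allocation has all coverages at most $x\le1/2$, then (3.3) gives the factor $1/(1-x)$. The rule does not need to know $x$.

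(iv) If reciprocal contacts fluctuate, the rule can be applied to their entrywise running maximum. It then uses at most $3\eta_*(\bar A)$ doses for every matrix $\bar A$ that dominates those seen so far. For example, $\bar A$ may describe unrestricted contacts, and it need not be known.

### 3.2 Proof of the upper bound

We first show that a record which cannot be enlarged gives safe ceilings.

**Lemma 3.3** *Let $A\ge0$ be symmetric. If $y$ is maximal in $Y(A)$ for the entrywise order, then $\bar p(y)$ is safe for $A$.*

*Proof* Put $q_i=1-\bar p_i(y)$ and

$$
L_0=\{i:\ell_i=0\},\qquad L_+=\{i:0<\ell_i<2N_i\}.
$$

All other groups have $q_i=0$. Increasing entries of $y$ cannot decrease any $m_i$. Hence, after a sufficiently small increase of entries indexed by $L_0\cup L_+$, we need only check the second inequality in (3.1), and only for the entries that changed. Maximality has three consequences.

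First, $y_{ij}=A_{ij}\sqrt{m_im_j}$ for $i,j\in L_+$. Otherwise $y_{ij}=y_{ji}$ could be increased.

Second, $A_{ij}=0$ for $i\in L_0$ and $j\in L_+$. Otherwise set $y_{ij}=y_{ji}=\delta$. The new value of $m_i$ is $\delta$, and $\delta\le A_{ij}\sqrt{\delta m_j}$ for small $\delta>0$.

Third, if $L_0$ is nonempty, the principal submatrix of $A$ on $L_0$ has spectral radius below one. Otherwise it has an eigenvalue $\lambda\ge1$ with eigenvector $v\ge0$. Set $y_{ij}=\delta A_{ij}v_iv_j$ for $i,j\in L_0$. For small $\delta>0$, the new values are $m_i=\ell_i=\delta\lambda v_i^2$, which are not all zero, and $A_{ij}\sqrt{m_im_j}=\lambda y_{ij}\ge y_{ij}$. This contradicts maximality.

Thus $Q^{1/2}AQ^{1/2}$ is block diagonal, and only the block on $L_+$ remains to be bounded. We have

$$
q_i\ell_i\le m_i .
$$

Indeed, equality holds if $\ell_i\le N_i$, and otherwise $q_i\ell_i=N_i(1-\bar p_i)(1+\bar p_i)\le N_i=m_i$. For $i\in L_+$, it follows that

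$$
q_i\sum_{j\in L_+}A_{ij}\sqrt{m_j}
=\frac{q_i}{\sqrt{m_i}}\sum_{j\in L_+}y_{ij}
\le\frac{q_i\ell_i}{\sqrt{m_i}}\le\sqrt{m_i}. \tag{3.4}
$$

The vector $(\sqrt{m_i})_{i\in L_+}$ is positive, so this block has spectral radius at most one. ∎

The next inequality compares a record with an arbitrary safe allocation. It takes the place of convexity.

**Lemma 3.4** *Let $A,y\ge0$ be symmetric, and let $\ell_i$ be the row sums of $y$. Let $m\ge0$ be any vector with $y_{ij}\le A_{ij}\sqrt{m_im_j}$ for all $i,j$. Suppose that $p^*$ is safe for $A$, and let $\sigma_i\ge0$ satisfy $\sigma_iq_i^*\le1$. Then*

$$
\sum_i\ell_i(2\sigma_iq_i^*-1)\le\sum_im_i\sigma_i^2q_i^*. \tag{3.5}
$$

*Proof* Put $s_i=\sigma_iq_i^*\in[0,1]$ and $z_i=\sigma_i\sqrt{q_i^*m_i}$. Since $s_i+s_j-1\le s_is_j$ and $y$ is symmetric,

$$
\sum_i\ell_i(2s_i-1)=\sum_{i,j}y_{ij}(s_i+s_j-1)
\le\sum_{i,j}A_{ij}\sqrt{m_im_j}\,s_is_j
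=z^T(Q^*)^{1/2}A(Q^*)^{1/2}z .
$$

The last matrix is symmetric and has spectral radius at most one. The right side is therefore at most $z^Tz$, which gives (3.5). ∎

*Proof of Theorem 3.1* We have $y^{t-1}\in Y(A_t)$ because contacts grow. Step 1 therefore maximizes over a nonempty compact set, and any maximizer is maximal in $Y(A_t)$. By Lemma 3.3, $\bar p(y^t)$ is safe. Loads do not decrease, so $p^{t-1}\le\bar p(y^{t-1})\le\bar p(y^t)$. Hence $\bar p(y^t)$ is a valid choice in Step 2.

Apply Lemma 3.4 to $y^t$ and substitute $\ell_i=m_i+e_i$. This gives

$$
D(p^t)\le\sum_ie_i\le\sum_i\Big[m_i\big(1-2\sigma_iq_i^*+\sigma_i^2q_i^*\big)+2e_i\big(1-\sigma_iq_i^*\big)\Big]. \tag{3.6}
$$

Recall that $m_i\le N_i$ and $e_i\le N_i$. If $p_i^*\le1/2$, take $\sigma_i=1/q_i^*$. The $i$th bracket is then

$$
m_i(1/q_i^*-1)\le N_i\,p_i^*/(1-p_i^*).
$$

If $p_i^*>1/2$, take $\sigma_i=2$. The bracket is then

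$$
m_i+2e_i(1-2q_i^*)\le N_i(4p_i^*-1).
$$

This proves (3.3). The last assertion follows from $\varphi(x)\le3x$ on $[0,1]$. ∎

The argument also covers imperfect vaccines, and contact networks in which each group is one person.

**Corollary 3.5** *Suppose that reciprocal contacts grow.*

**(a)** *Let the vaccine have efficacy $\omega_i\in(0,1]$ in group $i$, so that $q_i=1-\omega_ip_i$ in (2.3). If full coverage gives $\mathscr R_v<1$ at every stage, there is a rule with ratio three.*

**(b)** *For a fully effective vaccine and any $\kappa>0$, one can choose nondecreasing $p^t\in\{0,1\}^n$, without knowing future matrices, so that $\mathscr R_v(p^t;A_t)\le1+\kappa$ and $D(p^t)\le(2+1/\kappa)\,\eta_*(A_t)$.*

*Proof* (a) Split group $i$ into $i'$, with coverage $p_i$, and $i''$, which is never vaccinated. Let $E$ be the $n\times2n$ matrix with $E_{ii'}=\sqrt{\omega_i}$, $E_{ii''}=\sqrt{1-\omega_i}$ and all other entries zero. Put $\tilde A=E^TAE$. The diagonal matrix $\tilde Q$ of unvaccinated fractions satisfies $E\tilde QE^T=Q$, so $r(\tilde Q\tilde A)=r(QA)$.

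Apply the load rule to $\tilde A_t$ with $N_{i'}=N_i$. On the groups $i''$, impose no bound on the load, and put $m_{i''}=\ell_{i''}$ and $\bar p_{i''}=0$. Their block of $\tilde A_t$ has spectral radius $\lambda<1$. By (3.1), their total load $\Lambda$ satisfies $\Lambda\le\lambda\Lambda+2N$, so the feasible set is still compact. The proof of Lemma 3.3 is unchanged. In (3.6), these groups have $q^*=\sigma=1$ and contribute zero.

(b) Replace $2N_i$ by $(1+\kappa)N_i$ in (3.1) and in the definition of $L_+$. Vaccinate exactly those groups whose load has reached this bound. Since $\ell_i\le(1+\kappa)m_i$, the calculation (3.4) gives $\mathscr R_v\le1+\kappa$. Lemma 3.4 with $\sigma_i=1$ gives

$$
\sum_ie_i\le\sum_ip_i^*(m_i+2e_i)\le(1+2\kappa)D(p^*).
$$

Each vaccinated group has $e_i=\kappa N_i$, which proves the bound. ∎

### 3.3 Proof of the lower bound

*Proof of Theorem 3.2(a)* Measure doses so that $N_i=1$, and let $M>1$. Start with homogeneous mixing, $A_1=J/(n-1)$. Then $\mathscr R_v=\sum_iq_i/(n-1)$, so the rule must use at least one dose. Let $j$ and $k$ be two groups with the lowest coverages. The other groups together have received at least $1-2/n$ doses.

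Obtain $A_2$ by raising the entries $(j,k)$ and $(k,j)$ to $M$. Safety requires $M\sqrt{q_jq_k}\le1$. One of the two groups, say $j$, must therefore have $q_j\le1/M$.

Obtain $A_3$ by raising the entry $(k,k)$ to $M$. Safety now also requires $q_k\le1/M$. Thus

$$
D(p^3)\ge3-2/n-2/M .
$$

Vaccinating group $k$ completely removes every raised entry. It leaves $n-1$ homogeneously mixing groups with reproduction number one, so $\eta_*(A_3)\le1$. Let $M\to\infty$. ∎

Part (b) is proved in Appendix A.1.

### 3.4 Example: the case of Jacquez mixing

In the mixing function of Jacquez et al. (1988), group $i$ reserves a fraction $\epsilon_i<1$ of its contacts for itself and distributes the rest proportionately. For positive contact rates, (2.3) becomes

$$
A=\operatorname{diag}(d)+bb^T,\qquad d_i=\rho\epsilon_ia_i,\qquad
b_i=\frac{(1-\epsilon_i)a_i\sqrt{\rho N_i}}{\sqrt{\sum_k(1-\epsilon_k)a_kN_k}} .
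$$

Theorem 3.1 applies whenever $d$ and $b$ are nondecreasing. Growth is a condition on pairwise rates. Raising one activity $a_i$ with all other parameters fixed lowers $b_j$ for $j\ne i$, and that case is covered by Remark (iv).

Irreversibility is costly even for proportionate mixing ($d=0$), where $\mathscr R_v=\sum_ib_i^2q_i$ is linear. Take $N_i=1$ and start with $b_i^2=1/(n-1)$. Then raise $b_k^2$ to $M$ in a least covered group $k$. A deterministic rule uses at least $2-1/n-1/M$ doses, although one dose would have sufficed.

## 4 Results for fixed and for general contacts

### 4.1 Fixed contacts and unknown supply

Lowering the target value of $\mathscr R_v$ is equivalent to scaling up $A$. Theorem 3.1 therefore applies to Problem (II).

**Theorem 4.1** (One rollout for all supplies) *For every symmetric $A\ge0$ and all sizes $N_i$, there is a rollout such that*

$$
\mathscr R_v(p(\eta);A)\le\mathscr R_{v\{min\}}(\eta/3),\qquad0\le\eta\le N .
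$$

*For every $c\in[1,2)$, there is a reciprocal model in which no rollout has ratio $c$.*

*Proof* Let $F=\{R_1>\dots>R_k\}$ be a set of positive rationals. Apply the load rule to $A/R_1\le\dots\le A/R_k$. Join $0,p^1,\dots,p^k,(1,\dots,1)$ by line segments, and parametrize by the number of doses to obtain a rollout $p_F$.

If $R_t\ge\mathscr R_{v\{min\}}(\eta/3)$, then $D(p^t)\le3\eta_*(A/R_t)\le\eta$. Hence $p_F(\eta)\ge p^t$ and $\mathscr R_v(p_F(\eta);A)\le R_t$.

The $i$th coordinate of any rollout is Lipschitz with constant $1/N_i$. Let $F$ increase to the set of all positive rationals. By the Arzelà–Ascoli theorem, a subsequence of the $p_F$ converges uniformly to a rollout. Continuity of $\mathscr R_v$ gives the first assertion. The second is proved in Appendix A.2. ∎

For comparison, consider the gradient method. Call $p(\eta)$, $0\le\eta\le\eta_1$, a *gradient rollout* if it is the initial part of a rollout and has two properties:

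- $\mathscr R_v$ is a positive, algebraically simple eigenvalue of $AQ$ along the path.
- For almost every $\eta$, doses go only to groups that maximize $-N_i^{-1}\partial\mathscr R_v/\partial p_i$ among those with $p_i<1$.

**Proposition 4.2** (The gradient method) *Let $A\ge0$ be symmetric, and let $p(\eta)$ be a gradient rollout. If $p^*\in[0,1)^n$ satisfies $\mathscr R_v(p^*;A)\le\mathscr R_v(p(\eta_1);A)$, then*

$$
\eta_1\le\sum_iN_i\frac{p_i^*}{1-p_i^*}. \tag{4.1}
$$

*On the other hand, for every $n\ge2$ and $c<n-1$, there is a reciprocal model in which a gradient rollout uses more than $c$ times the doses needed to reach its final value of $\mathscr R_v$.*

The proof is in Appendix A.3. Bounds (3.3) and (4.1) agree for coverages up to $1/2$. The gradient method can thus lose a large factor only if the optimal allocation covers some group almost completely. Poor worst cases for related network heuristics were given by Saha et al. (2015).

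### 4.2 Contacts that fluctuate or are not reciprocal

**Theorem 4.3** (Necessity of the hypotheses)

**(a)** *For arbitrary sequences of symmetric nonnegative matrices, there is a rule with ratio $\ln n+O(\ln\ln n)$ as $n\to\infty$, uniformly in the sizes $N_i$. For equal sizes, no deterministic rule has ratio below $1+\frac12+\dots+\frac1n$.*

**(b)** *For arbitrary sequences of nonnegative matrices, there is a rule with ratio $n$. For equal sizes, no deterministic rule has a smaller ratio, even on growing sequences.*

The proof is in Appendix A.4. The rule in (a) uses the multiplicative updates of online covering (Buchbinder and Naor 2009), which Lemma 3.4 makes applicable to our nonconvex constraint. The lower bounds adapt the standard shrinking-set constructions from that subject.

## 5 Discussion

The worst-case ratios of the best deterministic rules for Problem (I) are as follows.

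| | Growing contacts | Arbitrary changes |
|---|---|---|
| Reciprocal | between $3-2/n$ and $3$ | $(1+o(1))\ln n$ |
| Not necessarily reciprocal | $n$ | $n$ |

The balance condition (2.2) is usually imposed only for consistency. These results show that it also limits the cost of acting before future contacts are known. Convexity of $\mathscr R_v$ is not needed for this. Nor is convexity sufficient for a constant ratio, since the logarithmic lower bound uses only linear reproduction numbers.

The proof of Theorem 3.2(a) explains the constant three. One share of the doses is spent while transmission is diffuse and the group that will matter cannot be identified. A second goes to the wrong member of a strongly interacting pair. The third goes to the right group. Theorem 3.1 shows that no longer or more complicated history of growth can force a greater loss.

The ratios are worst-case values, and our lower bounds for growing contacts use very large transmission rates. We have assumed that the current matrix is observed, that vaccination takes effect at once, and that immunity does not wane. We have also not determined the best constant for Problem (II). Theorem 4.1 places it between two and three.

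## A Appendix

### A.1 Proof of Theorem 3.2(b)

In online vertex cover under edge arrivals, a finite vertex set is known and edges arrive one at a time. An algorithm must maintain a growing set of vertices that meets every edge. We use the following theorem of Tang and Zhang (2026): *for no $\Gamma<2$ is there a randomized algorithm, of any running time, whose expected cover size is at most $\Gamma$ times the minimum cover size on every fixed input.*

Fix $\Gamma\in(1,2)$. The vertex set is known in advance, so there is a set $V$, of some size $v$, on which no randomized algorithm achieves $\Gamma$. There are finitely many sequences of distinct edges on $V$ and finitely many deterministic algorithms. By the minimax theorem, there is a distribution on nonempty sequences under which every deterministic algorithm has expected cover size at least $\Gamma\mu$. Here $\mu\in[1,v]$ is the expected minimum cover size.

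Draw $k$ independent sequences on disjoint copies of $V$. Take $n>kv$ groups of size one, and assign the $kv$ vertices to distinct groups uniformly at random.

Start with $A_1=J/(n-k\mu)$. Any safe allocation uses at least $k\mu$ doses. The response to $A_1$ is independent of the assignment. Hence the unassigned groups receive at least $(1-kv/n)k\mu$ doses in expectation.

Next present the $k$ sequences in turn. For each edge, raise the two corresponding entries of the matrix to $M>1$. Safety implies that $\{i:q_i\le1/M\}$ meets every edge presented. Condition on the assignment, the random choices of the rule and the earlier sequences. The part of this set in the current copy of $V$ is then the output of a deterministic online algorithm. The assigned groups therefore receive at least $(1-1/M)\Gamma k\mu$ doses in expectation.

Let $B$ be a minimum cover of the union of the $k$ graphs. Vaccinate $B$ completely and, if necessary, add doses elsewhere until the total is $k\mu$. This allocation is safe at every stage. Since $|B|$ has mean $k\mu$ and variance at most $kv^2$,

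$$
\mathbb E\,\eta_*\le\mathbb E\max\{|B|,k\mu\}\le k\mu+v\sqrt k .
$$

A randomized rule with ratio $c$ must therefore satisfy

$$
c\ge\frac{(1-kv/n)+(1-1/M)\Gamma}{1+v/(\mu\sqrt k)} .
$$

Choose $\Gamma$ close to two, then $k$ large, and then $n$ and $M$ large. The right side becomes arbitrarily close to three. ∎

### A.2 Proof of the lower bound in Theorem 4.1

We use a version of the rent-or-buy problem (compare Wang and Wong 2013). Consider a star with centre $0$ and leaves $1,\dots,n-1$. Let $A_{0j}=A_{j0}=\delta^{j/2}$, with all other entries zero. Then

$$
\mathscr R_v^2=q_0\sum_{j\ge1}\delta^jq_j. \tag{A.1}
$$

For an integer $h\ge6$, take $N_0=h$, $2h$ leaves of size one, and $\delta=1/(2h)$. Suppose that a rollout has ratio $c\in[1,2)$.

Since $\mathscr R_{v\{min\}}(h)=0$, the rollout has $\mathscr R_v=0$ after $ch$ doses. These doses cannot cover all the leaves, so the centre is completely vaccinated by then. The leaves have received $(c-1)h$ doses.

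Let $\eta_0\le ch$ be a point at which $q_0=1/h$. At that point the leaves have received $L=\eta_0-h+1\le(c-1)h$ doses. Put $k=\lfloor\eta_0/c\rfloor\le h$. Comparison with complete vaccination of the first $k$ leaves gives

$$
\frac{\delta^k}{h}\sum_{j=1}^kq_j\le\mathscr R_v(p(\eta_0);A)^2\le\sum_{j>k}\delta^j\le2\delta^{k+1}.
$$

Thus $\sum_{j=1}^kq_j\le1$, and

$$
L\ge k-1\ge\frac{L+h-1}{c}-2 .
$$

It follows that $(c-1)^2h\ge(c-1)L\ge h-5$. This is impossible for large $h$. ∎

### A.3 Proof of Proposition 4.2

Write $R(\eta)=\mathscr R_v(p(\eta);A)$. Choose $u(\eta)\ge0$ with $AQu=Ru$, scaled so that

$$
\max_{i:\,q_i>0}u_i^2/N_i=1 .
$$

This is possible because $R>0$ implies $Qu\ne0$. Put $w=Qu$. Then $w$ is a left eigenvector of $AQ$, and $w^TAw=R\,u^TQu$. The derivative formula for a simple eigenvalue gives

$$
\frac{\partial\mathscr R_v}{\partial p_i}=-\frac{R\,u_i^2}{u^TQu}.
$$

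Almost everywhere, doses go only to groups with $u_i^2=N_i$, and $\sum_iN_ip_i'=1$. Hence

$$
(w^TAw)\,(1/R)'=1\quad\text{almost everywhere}. \tag{A.2}
$$

Define $W_i(\eta)=\sup_{s\le\eta}w_i(s)$, so that $W_i^2\le N_i$. For $s\le\eta$,

$$
w(s)\le u(s)=Aw(s)/R(s)\le AW(\eta)/R(\eta).
$$

Therefore $(A/R(\eta)-I)W(\eta)\ge0$. Since $R$ is nonincreasing, we also have $(A/R(\eta)-I)W(s)\ge0$ for $s\le\eta$.

Let $G(\eta)=W(\eta)^T(A/R(\eta)-I)W(\eta)\ge0$. By symmetry of $A$, for $s<\eta$,

$$
\begin{aligned}
G(\eta)-G(s)={}&\big(W(\eta)-W(s)\big)^T\Big(\frac{A}{R(\eta)}-I\Big)\big(W(\eta)+W(s)\big)\\
&+W(s)^TAW(s)\Big(\frac1{R(\eta)}-\frac1{R(s)}\Big).
\end{aligned}
$$

The first term is nonnegative, and $W(s)^TAW(s)\ge w(s)^TAw(s)$. Thus $G$ is nondecreasing, and (A.2) gives $G'\ge1$ almost everywhere. Consequently $\eta_1\le G(\eta_1)$.

The matrix $(Q^*)^{-1}-A/R(\eta_1)$ is positive semidefinite because $\mathscr R_v(p^*;A)\le R(\eta_1)$. Hence

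$$
\eta_1\le\sum_iW_i(\eta_1)^2(1/q_i^*-1)\le\sum_iN_i\frac{p_i^*}{1-p_i^*}.
$$

For the second assertion, use the star (A.1) with $0<\delta<1$, leaves of size one, and $N_0=1/(1-\delta)$. While $q_0=1$, the rate of decrease of $\ln\mathscr R_v^2$ per dose is $1-\delta$ at the centre. At the first unfinished leaf $k$, it is

$$
\frac{\delta^k}{\sum_{j\ge k}\delta^jq_j}>1-\delta,
$$

and it is smaller at later leaves. Vaccinating the leaves in order is therefore a gradient rollout for any $\eta_1<n-1$. Vaccinating the centre gives $\mathscr R_v=0$ with $1/(1-\delta)$ doses. Let $\eta_1\to n-1$ and $\delta\to0$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound in (a).** Suppose that $R=\mathscr R_v(p;A)>1$. Let $v\ge0$ be a unit eigenvector of $Q^{1/2}AQ^{1/2}$ for $R$, and put $\pi_i=v_i^2$. Note that $\pi_i=0$ if $p_i=1$. The matrix $y_{ij}=A_{ij}\sqrt{q_iq_j}\,v_iv_j/R$ has row sums $\pi_i$. Apply Lemma 3.4 with $m_i=q_i\pi_i$ and $\sigma_i=1$. For every $p^*$ that is safe for $A$, this gives

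$$
\sum_i\pi_ip_i\le\sum_i\pi_ip_i^*(1+p_i). \tag{A.3}
$$

Let $n\ge3$ and $\varepsilon=1/\ln n$. The rule maintains numbers $z_i$ and uses the coverages $p_i=\min\{1,z_i/N_i\}$. It gives no doses until the first stage at which $r(A_t)>1$. It then sets

$$
z_i=\frac1n\Big(1-\frac1{r(A_t)}\Big)\min_jN_j\quad\text{for all }i.
$$

From then on, while $\mathscr R_v>1$ for the current matrix, it repeats the update

$$
g_i=\frac{\pi_i/N_i}{\max_j\pi_j/N_j},\qquad
h=\varepsilon\sum_jg_jz_j,\qquad
z_i\leftarrow(1+\varepsilon g_i)z_i+\frac{\varepsilon h}{n}.
$$

Each update multiplies some $z_i<N_i$ by at least $1+\varepsilon$, so there are finitely many updates.

Fix a stage at which doses have been given. Let $p^*$ attain $\eta_*=\eta_*(A_1,\dots,A_t)$, and put $Z=\sum_iz_i$. An allocation that is safe for $A$ has some coverage at least $1-1/r(A)$. Hence the initial value of $Z$ is at most $\eta_*$.

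An update increases $Z$ by $\Delta Z=(1+\varepsilon)h\le2Z$. It increases each $z_i$ by at least $\varepsilon\Delta Z/(2n)$. Thus, at all times,

$$
\varepsilon Z/(2n)\le z_i\le Z. \tag{A.4}
$$

Put $\Phi_i=\ln z_i+\min\{2,z_i/N_i\}$. Whenever $g_i>0$, we have $z_i=N_ip_i<N_i$. Therefore an update gives

$$
\Delta\Phi_i\ge\ln(1+\varepsilon g_i)+\varepsilon g_ip_i\ge\frac{\varepsilon g_i(1+p_i)}{1+\varepsilon}.
$$

By (A.3), $h\le\varepsilon\sum_iN_ip_i^*g_i(1+p_i)$. Hence

$$
\Delta Z\le(1+\varepsilon)^2\sum_iN_ip_i^*\,\Delta\Phi_i. \tag{A.5}
$$

Suppose that the final value of $Z$ is $c\eta_*$ with $c>1$. The first value of $Z$ that is at least $\eta_*$ is at most $3\eta_*$. After that point, (A.4) shows that each $\Phi_i$ increases by at most $2+\ln(2nc/\varepsilon)$. Summing (A.5) gives

$$
c\le3+(1+\varepsilon)^2\big(2+\ln(2nc/\varepsilon)\big).
$$

This implies first that $c=O(\ln n)$, and then that $c\le\ln n+O(\ln\ln n)$. The number of doses is at most $Z$.

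**Lower bound in (a).** Take $N_i=1$, and let $S$ initially contain all groups. Present the matrix whose entries equal $1/(|S|-\frac12)$ on $S\times S$ and are zero elsewhere. Safety is equivalent to $\sum_{i\in S}p_i\ge\frac12$. Remove a best covered member of $S$, whose coverage is at least $1/(2|S|)$, and repeat until $S$ is empty.

The rule uses at least $\frac12(1+\frac12+\dots+\frac1n)$ doses. Coverage $\frac12$ in the last group removed is safe at every stage.

**Upper bound in (b).** Use $p_i=\min\{1,z/N_i\}$, where $z\ge0$ is the least value that makes this allocation safe for all matrices seen so far. The value $z=\eta_*$ gives an allocation that dominates an optimal one. Thus $z\le\eta_*$ and $D(p)\le n\eta_*$.

**Lower bound in (b).** Take $N_i=1$ and place the groups on a circle. Start from the zero matrix, with $S$ containing all groups. At each stage, raise to $M>1$ the entries along the directed cycle that visits $S$ in clockwise order. If $|S|=1$, this cycle is a loop. Safety requires

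$$
M\Big(\prod_{i\in S}q_i\Big)^{1/|S|}\le1,
$$

so some member of $S$ has $q_i\le1/M$. Remove it and repeat. After $n$ stages the rule has used at least $n(1-1/M)$ doses.

The last group removed lies on every cycle that was added, so no arc passes over it. Vaccinating that group completely leaves an acyclic graph, for which $\mathscr R_v=0$. Hence $\eta_*\le1$. Let $M\to\infty$. ∎

## References

Bar-Yehuda R, Even S (1981) A linear-time approximation algorithm for the weighted vertex cover problem. J Algorithms 2:198–203

Buchbinder N, Naor J (2009) Online primal-dual algorithms for covering and packing. Math Oper Res 34:270–286

Busenberg S, Castillo-Chavez C (1991) A general solution of the problem of mixing of subpopulations and its application to risk- and age-structured epidemic models for the spread of AIDS. IMA J Math Appl Med Biol 8:1–29

Cairns AJG (1989) Epidemics in heterogeneous populations: aspects of optimal vaccination policies. IMA J Math Appl Med Biol 6:137–159

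Chrobak M, Kenyon C, Noga J, Young NE (2008) Incremental medians via online bidding. Algorithmica 50:455–478

Delmas J-F, Dronnier D, Zitt P-A (2021a) Optimal vaccination: various (counter) intuitive examples. arXiv:2112.08756

Delmas J-F, Dronnier D, Zitt P-A (2021b) Effective reproduction number: convexity, invariance and cordons sanitaires. arXiv:2110.12693

Elad N, Kale S, Naor J (2016) Online semidefinite programming. In: Proceedings of ICALP 2016

Feng Z, Hill AN, Smith PJ, Glasser JW (2015) An elaboration of theory about preventing outbreaks in homogeneous populations to include heterogeneity or preferential mixing. J Theor Biol 386:177–187

Hill AN, Longini IM Jr (2003) The critical vaccination fraction for heterogeneous epidemic models. Math Biosci 181:85–106

Jacquez JA, Simon CP, Koopman J, Sattenspiel L, Perry T (1988) Modeling and analyzing HIV transmission: the effect of contact patterns. Math Biosci 92:119–199

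Poghotanyan G, Feng Z, Glasser JW, Hill AN (2018) Constrained minimization problems for the reproduction number in meta-population models. J Math Biol 77:1795–1831

Saha S, Adiga A, Prakash BA, Vullikanti AKS (2015) Approximation algorithms for reducing the spectral radius to control epidemic spread. arXiv:1501.06614

Tang ZG, Zhang Y (2026) A tight bound on online vertex cover under edge arrivals. arXiv:2608.04994

Wang Y, Wong SC (2013) Online vertex cover and matching: beating the greedy algorithm. arXiv:1305.1694
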